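# Discrete Programs with a Multiplicative Reverse Convex Constraint: The Number of Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $\min\{f(x): x\in G,\ T_1(x)\cdots T_k(x)\le N\}$, where $G$ is finite, the $T_i$ take positive integer values and $k\ge2$ is fixed. Thach, Burkard and Oettli handle such a constraint through subproblems in which it is replaced by one linear inequality in $T(x)$. Suppose that $G$ is accessible only through these subproblems and that the constraint must hold exactly. We prove that the best deterministic method then needs
$$(c_k+o(1))\,N^{(k-1)/(k+1)}(\log N)^{k-1}$$
subproblems in the worst case as $N\to\infty$, with $c_k>0$. Randomization saves at most a constant factor. For $k=2$ their algorithm, with a suitable cutting rule, is optimal up to a constant factor. We also prove an asymptotic formula of the same form for the number of vertices of the integer hull of $\{v\in\mathbb R^k_+: v_1\cdots v_k\ge N\}$. The constants are not evaluated.

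**Key words.** Reverse convex program, oracle complexity, integer hull, relaxation complexity.

## 1. Introduction

A bound on a product of positive functions is a standard example of a reverse convex constraint (see, e.g., Thach, Burkard & Oettli [13], Kuno *et al.* [8]). Already for two linear factors it leads to NP-hard problems (Matsui [10]). We consider the discrete version

$$\min\{f(x): x\in G,\ T_1(x)\cdots T_k(x)\le N\},\tag{P}$$

where $G$ is finite, $N$ is a positive integer, and $T=(T_1,\dots,T_k)$ maps $G$ into $\mathbb N^k$, with $\mathbb N=\{1,2,\dots\}$. We assume that (P) is feasible.

The approach of [13] rests on a routine for the subproblems

$$\min\{f(x): x\in G,\ T(x)\in H\},\tag{1.1}$$

where $H$ is a closed half-space. It is developed there for $k=2$, with $G$ convex or discrete, and an extension to larger $k$ is suggested. Finite termination is proved when a small violation of the constraint is tolerated, but the subproblems are not counted. For integer data it is natural to tolerate no violation and to ask how far their number can be reduced.

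We answer this question asymptotically. Put

$$d=k-1,\qquad \lambda=N^{1/(k+1)},\qquad V_N=\frac{(\lambda\log\lambda)^d}{d!}.\tag{1.2}$$

For fixed $k\ge2$ we show that there are constants $\kappa_k,\gamma_k>0$ with the following properties.

- Among deterministic methods which access $G$ only through (1.1), the best one solves $(\kappa_k+o(1))V_N$ subproblems in the worst case. Randomized methods with success probability at least $1/2$ need $\Omega(V_N)$.
- The convex hull of $\{v\in\mathbb N^k:v_1\cdots v_k>N\}$ has $(\gamma_k+o(1))V_N$ vertices.

For $k=2$ we also give a cutting rule with which the algorithm of [13] attains the optimal order $N^{1/3}\log N$.

The closest earlier results concern integer hulls. For the hyperbola, Alcántara *et al.* [1] placed the number of vertices between the orders $N^{1/3}$ and $N^{1/3}\log N$, and Balog & Bárány [2] recently showed that the second order is correct. Our formula sharpens this to an asymptotic equality and extends it to every dimension. For large balls, the order of magnitude is due to Bárány & Larman [4], and Balog & Deshouillers [3] obtained an asymptotic formula in the plane on average over the radius.

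The number of subproblems turns out to be, up to a bounded additive term, a relaxation complexity in the sense of Kaibel & Weltge [7]. Counting faces of the integer hull does not by itself bound this from below, since one inequality may replace many facets. Our main tool is Ratner's theorem on the space of affine lattices. This use of it follows Elkies & McMullen [6], who treated the unipotent group preserving a parabola; see Marklof & Strömbergsson [9] for higher dimensions.

Section 2 turns the question into a covering problem. Section 3 describes the integer lattice near the constraint surface, and Section 4 derives the asymptotic formulas. Section 5 treats the algorithm of [13] for two factors. Section 6 contains concluding remarks.

## 2. Reduction to a Covering Problem

Write $\pi(v)=v_1\cdots v_k$ and

$$F=\{v\in\mathbb N^k:\pi(v)\le N\},\qquad Z=\{v\in\mathbb N^k:\pi(v)>N\}.$$

Since $Z=(Z\cap[1,N+1]^k)+\mathbb Z^k_+$, the set $\operatorname{conv}Z$ is a polyhedron. Let $\varphi_N$ be its number of vertices.

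**DEFINITION 2.1.** A closed half-space is *admissible* if it contains no point of $Z$. For $S\subseteq F$, let $\rho(S)$ be the least number of admissible half-spaces covering $S$. Put $\rho_N=\rho(F)$.

Every $u\in F$ lies in $\{v:\sum_i v_i/u_i\le k\}$, which is admissible by the inequality of arithmetic and geometric means. Hence $\rho(S)\le|S|$.

A *method* knows $N$ and $k$ and chooses half-spaces adaptively. For each one it receives an optimal solution $x$ of (1.1), with $f(x)$ and $T(x)$, or a report of infeasibility. It must return an optimal solution of (P). Solving (1.1) for the members of a minimum cover of $F$ and keeping the best solution is such a method.

For the converse, choose finitely many distinct points $v^1,\dots,v^n\in Z$ such that, for every $S\subseteq F$, the set $\operatorname{conv}S$ meets $\operatorname{conv}\{v^1,\dots,v^n\}$ whenever it meets $\operatorname{conv}Z$. This is possible because $F$ is finite. If a half-space $H$ contains no $v^i$, then $\operatorname{conv}(H\cap F)$ misses $\operatorname{conv}Z$. By strict separation, $H\cap F$ then lies in an admissible half-space.

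On $\mathbb R^{k+1}$ take the linear maps $T(v,i)=v$ and $f(v,i)=i$, and put

$$G_0=\{(v^i,i):1\le i\le n\},\qquad G_u=G_0\cup\{(u,n+1)\}\quad(u\in F).$$

For $G_u$ the only feasible solution of (P) is $(u,n+1)$. The answers to (1.1) for $G_u$ and $G_0$ differ only if $H$ contains $u$ and no $v^i$.

Take a method that uses at most $Q$ subproblems, and run it for at most $Q$ calls with the answers for $G_0$. Replace each half-space reported infeasible by an admissible one as above. If the run outputs a point $(u,n+1)$ with $u\in F$, add an admissible half-space containing $u$. Any $u\in F$ outside these half-spaces produces the same run, so the method fails on $G_u$. The same argument applies to each outcome of the random choices of a randomized method. We obtain

**THEOREM 2.1.** (i) *The least worst-case number of subproblems of a deterministic method is $\rho_N-1$ or $\rho_N$.*

(ii) *Suppose a randomized method uses at most $Q$ subproblems and succeeds on every instance with probability at least $1/2$. Then there is a random family of at most $Q+1$ admissible half-spaces which covers each given point of $F$ with probability at least $1/2$.*

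## 3. The Integer Lattice Seen from the Constraint Surface

From now on $C$ denotes positive constants depending only on $k$. Estimates are asserted for all sufficiently large $N$, the other parameters being fixed.

For a vector $v>0$ define its *position* and *height* by

$$\sigma(v)=\lambda(\log v_1,\dots,\log v_d),\qquad \zeta(v)=\lambda^2\big(\pi(v)/N-1\big).$$

Let $p(s)$ be the point with position $s\in\mathbb R^d$ and height $0$. Define the affine map $A_s:v\mapsto(y,z)\in\mathbb R^d\times\mathbb R$ by

$$y_i=\lambda\Big(\frac{v_i}{p_i(s)}-1\Big)\quad(i\le d),\qquad z=\lambda^2\sum_{i=1}^k\Big(\frac{v_i}{p_i(s)}-1\Big).$$

Its determinant is $\lambda^{k+1}/N=1$. If $v$ has position $s+u$ and height $\zeta$, then

$$y_i=\lambda(e^{u_i/\lambda}-1),\qquad z=\lambda^2\Big[\sum_{i\le d}e^{u_i/\lambda}+\Big(1+\frac{\zeta}{\lambda^2}\Big)e^{-\sum_iu_i/\lambda}-k\Big].\tag{3.1}$$

Put $q(u)=\frac12\sum_iu_i^2+\frac12(\sum_iu_i)^2$ and $\chi(y,z)=z-q(y)$. Taylor expansion gives

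$$u=y+O(1/\lambda),\qquad \zeta=\chi(y,z)+O(1/\lambda),\tag{3.2}$$

uniformly in $s$, whenever either $(u,\zeta)$ or $(y,z)$ is bounded. In the latter case $v>0$ holds automatically.

The half-space $H_s=\{v:\sum_iv_i/p_i(s)\le k\}$ is admissible and corresponds to $z\le0$. In (3.1), $z$ increases with $\zeta$, and $q(u)\le d^2\|u\|_\infty^2$. Hence, for fixed $a>0$,

$$\|\sigma(v)-s\|_\infty\le a,\quad \zeta(v)\le-2d^2a^2\quad\Longrightarrow\quad v\in H_s.\tag{3.3}$$

The map $A_{s+u}A_s^{-1}$ does not depend on $s$. By (3.2), uniformly for bounded $u$,

$$A_{s+u}A_s^{-1}\to g_u,\qquad g_u(y,z)=\big(y-u,\ z-\langle\nabla q(u),y\rangle+q(u)\big).\tag{3.4}$$

The maps $g_u$ preserve $\chi$. They form a connected unipotent subgroup $U$ of the group $\mathrm{ASL}_k(\mathbb R)$ of affine maps of determinant one.

A *grid* is a translate of a lattice of determinant one. The space $X=\mathrm{ASL}_k(\mathbb R)/\mathrm{ASL}_k(\mathbb Z)$ of grids has an invariant probability measure $\mu$ of full support. Under $\mu$, given the underlying lattice, the translation is uniform. We write $\Lambda^*$ for the dual of the lattice underlying $\Lambda$. By Mahler's criterion, for each $\delta>0$ the grids whose dual has no nonzero vector shorter than $\delta$ form a compact set.

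We study the grids $\Lambda_s=A_s\mathbb Z^k$ for $s$ in

$$\Omega=\{s:p_i(s)\ge\lambda\text{ for }i=1,\dots,k\}.$$

This is a translate of the simplex $\{s\ge0:\sum_is_i\le\lambda\log\lambda\}$, so its volume is $V_N$.

**LEMMA 3.1.** *Fix $R,\delta>0$. The set of $s\in\Omega$ for which $\Lambda_s^*$ contains a nonzero vector $(\eta,\xi)$ with $\|\eta\|_\infty<R$ and $|\xi|<\delta$ has volume at most $CR^d\delta V_N$.*

*Proof.* The vectors of $\Lambda_s^*$ correspond to $m\in\mathbb Z^k$. With $b_i=m_ip_i(s)$ they are given by

$$\eta_i=(b_i-b_k)/\lambda,\qquad \xi=b_k/\lambda^2.$$

After discarding a volume $o(V_N)$, we may assume $p_i(s)\ge4R\lambda$ for all $i$.

Suppose $m\ne0$ gives a vector as in the statement. Some $|b_i|$ is at least $4R\lambda$, so $|b_k|\ge3R\lambda$ and all ratios $b_i/b_k$ lie in $[2/3,4/3]$. After a change of sign, $m\in\mathbb N^k$.

The geometric mean $b=(N\pi(m))^{1/k}$ of the $b_i$ does not depend on $s$. It satisfies $|b_i-b|\le2R\lambda$, $b_i\ge b/2$ and $b\le2\delta\lambda^2$. For given $m$, each $s_i=\lambda\log(b_i/m_i)$ is therefore confined to an interval of length $8R\lambda^2/b$. Moreover $\pi(m)\le Y:=(2\delta)^k\lambda^d$.

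For $x\ge1$, at most $x(1+\log x)^d$ vectors $m\in\mathbb N^k$ have $\pi(m)\le x$. Summing over dyadic ranges of $\pi(m)$, we bound the volume by

$$\frac{(8R\lambda^2)^d}{N^{d/k}}\sum_{\pi(m)\le Y}\pi(m)^{-d/k}\le\frac{CR^d\lambda^{2d}}{N^{d/k}}\,Y^{1/k}(\log\lambda)^d\le CR^d\delta V_N.\qquad\square$$

We use Ratner's theorem [11] in the following form: *every ergodic $U$-invariant probability measure on $X$ is the $J$-invariant probability measure on a closed orbit of some closed subgroup $J\supseteq U$.*

**THEOREM 3.1.** *If $s$ is uniform in $\Omega$, the distribution of $\Lambda_s$ converges weakly to $\mu$ as $N\to\infty$.*

*Proof.* Lemma 3.1 with $R=\delta$ and Mahler's criterion show that the distributions are tight. Let $\nu$ be a subsequential limit. For fixed $u$, the symmetric difference of $\Omega$ and $\Omega+u$ has volume $o(V_N)$. So $\nu$ is $U$-invariant by (3.4).

Let $X^0$ be the set of grids having a nonzero dual vector with $\xi=0$. The condition in Lemma 3.1 defines an open set of grids, whose $\nu$-measure is thus at most $CR^d\delta$. Letting $\delta\to0$ and then $R\to\infty$ gives $\nu(X^0)=0$.

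Hence almost every ergodic component of $\nu$ is the invariant measure on an orbit $J\Lambda$ with $J\supseteq U$ and $\Lambda\notin X^0$. It suffices to show that $J=\mathrm{ASL}_k(\mathbb R)$. Let $\Gamma$ be the stabilizer of $\Lambda$ in $J$. In Steps 1 and 2, affine maps act through their linear parts.

*Step 1. Every $\Gamma$-invariant subspace $W\subseteq\mathbb C^k$ is $U$-invariant.* This is the recurrence argument for Borel's density theorem (cf. Dani [5]). The map $g\Gamma\mapsto gW$ carries the invariant probability measure of $J/\Gamma$ to a $U$-invariant measure on a Grassmannian, with $W$ in its support. Along a one-parameter subgroup of $U$ the Plücker coordinates are polynomials, so every orbit converges to a fixed point. By Poincaré recurrence almost every point is fixed. By continuity the whole support is fixed.

*Step 2. The linear parts of $J$ exhaust $\mathrm{SL}_k(\mathbb R)$.* Let $e_k$ be the last unit vector. The linear parts of $U$ are all the maps $x\mapsto x+\ell(x)e_k$, where $\ell$ is a real linear form with $\ell(e_k)=0$. By Step 1, every nonzero $\Gamma$-invariant subspace of $\mathbb C^k$ contains $e_k$. So the span $W$ of $\Gamma e_k$ is the smallest such subspace.

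In a basis of the lattice underlying $\Lambda$, the group $\Gamma$ acts by integer matrices. Field automorphisms of $\mathbb C$, applied to coordinates in this basis, permute the invariant subspaces and therefore preserve $W$. Thus $W$ is rational in this basis. If $W\ne\mathbb C^k$, a nonzero vector of $\Lambda^*$ would annihilate $e_k$, contrary to $\Lambda\notin X^0$.

So $\Gamma e_k$ contains a basis of $\mathbb R^k$. The conjugates of $U$ by $\Gamma$ supply all elementary matrices in that basis, and these generate $\mathrm{SL}_k(\mathbb R)$.

*Step 3. $J$ contains all translations.* The translations in $J$ form an $\mathrm{SL}_k(\mathbb R)$-invariant subgroup of $\mathbb R^k$, which must be $\{0\}$ or $\mathbb R^k$. In the first case the Lie algebra of $J$ is isomorphic to $\mathfrak{sl}_k(\mathbb R)$. Its representation on $\mathbb R^{k+1}$ is then completely reducible, so the identity component of $J$ fixes a point of affine space. But $U$ fixes no point. $\square$

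## 4. The Number of Subproblems

Let $\tau_k(n)$ be the number of $v\in\mathbb N^k$ with $\pi(v)=n$. Shiu's theorem [12] gives, for large $x$,

$$\sum_{x-h<n\le x}\tau_k(n)\le Ch(\log x)^d\qquad(x^{1/5}\le h\le x).\tag{4.1}$$

For fixed $M>0$, the *shell* $S_M=\{v\in\mathbb N^k:|\zeta(v)|\le M\}$ is described by $|\pi(v)-N|\le M\lambda^d$. Hence

$$|S_M|\le CMV_N.\tag{4.2}$$

The positions of the points of $F$ lie in $[0,\lambda\log N]^d$. Applying (3.3) on a mesh of width $a$ gives

$$\rho(F\setminus S_M)\le Ca^{-d}V_N\qquad\text{for }M=2d^2a^2.\tag{4.3}$$

**DEFINITION 4.1.** A point $v\in\mathbb N^k$ is *$\delta$-good* if every nonzero vector of $\Lambda_{\sigma(v)}^*$ has length greater than $\delta$. Otherwise it is *$\delta$-bad*. Let $F(M,\delta)$ be the set of $\delta$-good points of $F\cap S_M$. A *cell* is a cube $j+[0,1)^d$ with $j\in\mathbb Z^d$.

We first show that bad points can be neglected.

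**LEMMA 4.1.** *Fix $M,\delta>0$.*

(i) *Among the cells not contained in $\Omega$, only $o(V_N)$ contain the position of a point of $S_M$.*

(ii) *The positions of the $\delta$-bad points of $S_M$ lie in at most $C\delta^kV_N$ cells.*

*Proof.* (i) All these positions lie in $[0,\lambda\log 2N]^d$. If the cell of $\sigma(v)$ is not contained in $\Omega$, then $v_i\le2\lambda$ for some $i$. Fix $i$ and the value $v_i$. For $i\le d$ this fixes one coordinate of $\sigma(v)$. For $i=k$ it fixes the sum of the coordinates up to $o(1)$. Either case leaves at most $C(\lambda\log N)^{d-1}$ cells. The total is $O(V_N/\log N)$.

(ii) If a cell contains the position of a bad point, then by (3.4) the lattice $\Lambda_s^*$ has a nonzero vector shorter than $C\delta$ for every $s$ in that cell. Apply Lemma 3.1 to the cells inside $\Omega$, and (i) to the others. $\square$

**LEMMA 4.2.** *For every $\beta>0$ there are $M,\delta>0$ such that, for large $N$:*

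(i) $\rho_N\le\rho(F(M,\delta))+\beta V_N$;

(ii) *all vertices of $\operatorname{conv}Z$ lie in $S_M$, and at most $\beta V_N$ of them are $\delta$-bad.*

*Proof.* Let $a\ge2$, $M=2d^2a^2$ and $t\in\mathbb N$.

In each cell of Lemma 4.1(ii) place $t^d$ equally spaced points $s$. By (3.3), the half-spaces $H_s$ cover the bad points of $S_M$ of height at most $-2d^2/t^2$. By (4.2), at most $Ct^{-2}V_N$ points of $F$ have greater height, and we cover these individually. Together with (4.3) this gives

$$\rho_N\le\rho(F(M,\delta))+C\big(a^{-d}+t^d\delta^k+t^{-2}\big)V_N.\tag{4.4}$$

As in [4], Minkowski's theorem bounds the height of a vertex. Let $v\in Z$ have $\zeta(v)\ge d^2+2$. In the coordinates $A_{\sigma(v)}$ it is the point $(0,\zeta(v))$. By (3.2) and monotonicity in $z$, the cube of side $2$ centred there consists of positive vectors of positive height. By Minkowski's theorem it contains two further grid points with midpoint $v$. Thus every vertex has height below $d^2+2\le M$.

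Now take a cell with corner $s$ that contains the positions of $n$ vertices. Their images under $A_s$ lie in a bounded set depending only on $k$. If $n>Ct^k$, two images are within distance $1/t$. Let $e\in\mathbb Z^k$ be the difference of the corresponding vertices.

Consider the points $v+je$, where $v$ is one of the $n$ vertices and $0\le j<t$. By (3.2) they lie in $S_C$ and have positions within $C$ of $s$. At least $nt/2$ of them are distinct, since a line contains at most two vertices. Each point of $S_C$ is counted in this way for at most $C$ cells. By (4.2) and Lemma 4.1(ii), the number of bad vertices is therefore at most

$$C\big(t^k\delta^k+t^{-1}\big)V_N.\tag{4.5}$$

In (4.4) and (4.5) choose $a$ and $t$ large, and then $\delta$ small. $\square$

Near a good point, both counting problems are local.

**LEMMA 4.3.** *Given $M,\delta>0$, there is $R$ such that the following holds for large $N$. Let $v\in S_M$ be $\delta$-good, and put*
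$$\mathcal N(v)=\{v'\in\mathbb R^k:\|A_{\sigma(v)}v'\|\le R\}.$$
*Let $H$ be a closed half-space which contains $v$ and whose interior misses $Z\cap\mathcal N(v)$. Then every $v'\in H$ with $v'>0$ and $\zeta(v')\ge-M$ lies in $\mathcal N(v)$.*

*Proof.* We work in the coordinates $A_{\sigma(v)}$, so that $v=(0,\zeta(v))$. By Mahler's criterion there is $r=r(k,\delta)$ such that every open ball of radius $r$ contains a grid point.

For $b=(y,z)$ and $\|e\|\le2r$, direct expansion gives

$$\chi\Big(\frac{v+b}2+e\Big)\ge\frac{q(y)}4+\frac{\chi(b)}2-C'(\|y\|+1),$$

where $C'$ depends only on $k,M,r$. The right side tends to infinity as $\|b\|\to\infty$ subject to $\chi(b)\ge-M-1$. Choose $R\ge M+4r$ so that it is at least $1$ whenever $\|b\|=R$ and $\chi(b)\ge-M-1$.

Suppose $v'$ violates the assertion. The set of positive vectors of height at least $-M$ is convex. So the segment from $v$ to $v'$ contains a point $b\in H$ of this set with $\|b\|=R$. By (3.2), $\chi(b)\ge-M-1$.

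The ball of radius $2r$ about $(v+b)/2$ lies in $\mathcal N(v)$ and, again by (3.2), has positive height throughout. Its centre is in $H$, so it contains an open ball of radius $r$ in the interior of $H$. That ball contains a point of $Z\cap\mathcal N(v)$, a contradiction. $\square$

For fixed $M,\delta$ and a closed cube $B\subset\mathbb R^d$, define

$$r_N(s)=\rho\big(\{v\in F(M,\delta):\sigma(v)\in s+B\}\big).$$

Let $e_N(s)$ be the number of $\delta$-good vertices $v\in S_M$ of $\operatorname{conv}Z$ with $\sigma(v)\in s+B$.

**LEMMA 4.4.** *The quantities $V_N^{-1}\int_{\mathbb R^d}r_N(s)\,ds$ and $V_N^{-1}\int_{\mathbb R^d}e_N(s)\,ds$ have finite limits. Both limits are positive for $M=d^2+2$, $\delta=1/2$ and $B=[-1/2,1/2]^d$.*

*Proof.* If $s+B$ contains the position of a good point, then by (3.4) the grid $\Lambda_s$ lies in a fixed compact subset of $X$. By (3.2), both integrands are therefore bounded independently of $N$ and $s$. The points outside $\Omega$ within a fixed distance of $\Omega$ have volume $o(V_N)$. Together with Lemma 4.1(i), this lets us restrict both integrals to $\Omega$.

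Call a grid $\Lambda$ *regular* if none of its points $(y,z)$ satisfies one of these conditions:

- $y\in\partial B$;
- $\chi(y,z)\in\{0,M,-M\}$;
- $(g_y\Lambda)^*$ has a vector of length exactly $\delta$.

The map $g_y$ changes a dual vector $(\eta,\xi)$ into $(\eta+\xi\nabla q(y),\xi)$. If the underlying lattice has no nonzero dual vector with $\xi=0$, the three conditions thus define a null set of points, which almost every translate avoids. Since $\mu(X^0)=0$, almost every grid is regular.

We claim that each regular $\Lambda$ has an open neighbourhood $\mathcal U$ such that, for all large $N$ and all $s$ with $\Lambda_s\in\mathcal U$, the values $r_N(s)$ and $e_N(s)$ depend only on $\Lambda$.

It suffices to consider sequences with $N\to\infty$ and $\Lambda_s\to\Lambda$. Write $\Lambda_s=\alpha_N\Lambda$, where the affine maps $\alpha_N$ tend to the identity. Then $\psi=A_s^{-1}\alpha_N$ is an affine bijection from $\Lambda$ onto $\mathbb Z^k$. By (3.2) and (3.4) there is a finite set $Y\subset\Lambda$, independent of the sequence, such that eventually $\psi(Y)$ contains $\mathcal N(v)\cap\mathbb Z^k$ for every good $v\in S_M$ with $\sigma(v)\in s+B$.

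For $(y,z)\in Y$ and $v=\psi(y,z)$ we have

$$\sigma(v)-s\to y,\qquad\zeta(v)\to\chi(y,z),\qquad\Lambda_{\sigma(v)}\to g_y\Lambda.$$

By regularity, $\Lambda$ alone eventually determines which points of $Y$ are mapped into $Z$, into $S_M$, to good points, and to points with position in $s+B$.

Let $v\in S_M$ be good with $\sigma(v)\in s+B$. By Lemma 4.3, a half-space containing $v$ is admissible if and only if it misses $Z\cap\psi(Y)$. Likewise, $v$ is a vertex of $\operatorname{conv}Z$ if and only if it is a vertex of $\operatorname{conv}(Z\cap\psi(Y))$. For the nontrivial direction, apply the lemma to a half-space that has $v$ on its boundary and contains no other point of $Z\cap\psi(Y)$. These criteria are affinely invariant, which proves the claim.

Let $X_j$ be the union of the neighbourhoods $\mathcal U$ on which $r_N$ eventually has the value $j$. Theorem 3.1, applied to finite subunions, gives

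$$\liminf_{N\to\infty}V_N^{-1}\operatorname{vol}\{s\in\Omega:r_N(s)=j\}\ge\mu(X_j).$$

There are finitely many values $j$, the proportions on the left sum to $1$, and $\sum_j\mu(X_j)\ge1$. Hence each proportion converges to $\mu(X_j)$, and the mean of $r_N$ converges. The same argument applies to $e_N$.

For the stated parameters, the grid $\mathbb Z^k+(0,1/4)$ is regular, because $q$ and $\nabla q$ are integral on $\mathbb Z^d$. Its point $(0,-3/4)$ gives $r_N\ge1$. Its point $(0,1/4)$ uniquely minimizes $z$ among the grid points with $\chi>0$, which gives $e_N\ge1$. The corresponding neighbourhood has positive measure, so both limits are positive. $\square$

**THEOREM 4.1.** *For every fixed $k\ge2$ there are constants $\kappa_k,\gamma_k\in(0,\infty)$ such that*

$$\rho_N=(\kappa_k+o(1))V_N,\qquad\varphi_N=(\gamma_k+o(1))V_N\qquad(N\to\infty).$$

*Proof.* Fix $M,\delta$ and take $R$ from Lemma 4.3. By that lemma and (3.2), two points of $F(M,\delta)$ in one admissible half-space have positions at distance at most $R+1$.

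Let $B$ have side $l$, put $P=l+R+2$, and consider the cubes $s+B$ with $s\in s_0+P\mathbb Z^d$. No admissible half-space contains points of $F(M,\delta)$ from two of these cubes. Hence the sum of the corresponding values $r_N(s)$ is at most $\rho(F(M,\delta))$. Conversely, covers for the separate cubes extend to a cover of $F(M,\delta)$ by one half-space for each remaining point. Averaging over $s_0\in[0,P)^d$ gives

$$0\le\rho(F(M,\delta))-P^{-d}\int r_N(s)\,ds\le\big(1-(l/P)^d\big)|S_M|.\tag{4.6}$$

Divide by $V_N$, use Lemma 4.4 and (4.2), and let $l\to\infty$. It follows that $\rho(F(M,\delta))/V_N$ has a finite limit.

By Lemma 4.2(i), the upper and lower limits of $\rho_N/V_N$ are then finite and differ by at most $\beta$, for every $\beta>0$. So they agree. The limit is positive by the left inequality in (4.6), taken with the parameters of Lemma 4.4.

For a unit cube $B$, the integral of $e_N$ equals the number of good vertices in $S_M$. Lemmas 4.4 and 4.2(ii) now give the assertion for $\varphi_N$ in the same way. $\square$

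**COROLLARY 4.1.** *Fix $k\ge2$. The best deterministic method for (P), in the sense of Section 2, uses $(\kappa_k+o(1))V_N$ subproblems in the worst case. Every randomized method with success probability at least $1/2$ on each instance uses $\Omega(V_N)$ in the worst case. Both lower bounds hold for linear $f$ and $T$, even if only a feasible solution is sought.*

*Proof.* The first assertion combines Theorems 2.1(i) and 4.1.

For the second, take $j$ independent copies of the family in Theorem 2.1(ii). In expectation they miss at most $2^{-j}|S_M|$ points of $F\cap S_M$. With $M=2d^2a^2$, estimates (4.2) and (4.3) give

$$\rho_N\le j(Q+1)+C\big(2^{-j}M+a^{-d}\big)V_N.$$

Choose $a$ and then $j$ so that the last term is at most $\kappa_kV_N/2$. This yields $Q=\Omega(V_N)$.

Finally, the instances $G_u$ have linear $f$ and $T$ and exactly one feasible solution. $\square$

## 5. Outer Approximation for a Product of Two Functions

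Let $k=2$ and $D=\{v\in\mathbb R_+^2:v_1v_2\ge N\}$. We recall Algorithm 3.1 of [13], with both tolerances equal to zero.

Let $w$ minimize $f$ on $G$. If $T(w)\in F$, then $w$ solves (P). Otherwise the algorithm maintains a polygon $W$ containing the polar $E$ of $D-T(w)$. For each new vertex $t$ it solves the subproblem with constraint $\langle t,T(x)-T(w)\rangle\ge1$. It then selects a vertex of least subproblem value. If the corresponding solution is feasible for (P), it is optimal. If not, the vertex is removed by a cut valid for $E$.

The initial triangle and the cuts are left open in [13]. We choose them as follows. Put $c(a)=(a,N/a)$ and use polygons

$$W=\{t\le0:\langle t,c(a)-T(w)\rangle\le1\text{ for all }a\in\mathcal A\}.$$

Initially $\mathcal A=\{a_0\}$, where $a_0\in[1/2,2N]$ and $N/T_2(w)<a_0<T_1(w)$. Such an $a_0$ exists because $T(w)\in Z$.

The subproblem at the vertex $0$ is infeasible. The other vertices of $W$ correspond to the edges of $\operatorname{conv}c(\mathcal A)+\mathbb R^2_+$. We cut off a selected vertex by adding one number to $\mathcal A$:

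| Edge | Half-plane of the subproblem | Number added |
|---|---|---|
| vertical, $a=\min\mathcal A$ | $v_1\le a$ | $a/2$ |
| horizontal, $b=\max\mathcal A$ | $v_2\le N/b$ | $2b$ |
| chord between consecutive $a<b$ | $v_1+(ab/N)v_2\le a+b$ | $\sqrt{ab}$ |

**THEOREM 5.1.** *For $k=2$, with these choices, the algorithm solves (P) exactly using $O(N^{1/3}\log N)$ subproblems.*

*Proof.* Each cut creates two new subproblems, so it suffices to count cuts. A vertex is cut off only if its half-plane contains a point of $Z$.

For the first two kinds of edge this requires $a\ge1$ or $b\le N$, respectively. Hence $\mathcal A$ stays in $[1/2,2N]$, and there are at most $\log_2(4N)$ such cuts. Each creates a chord with $b/a=2$.

Say that a chord has level $j$ if $b/a=2^{2^{-j}}$. There are at most $2^j\log_2(4N)$ chords of level $j$, and their intervals $(a,b)$ are disjoint. The levels with $2^j\le N^{1/3}$ thus contribute $O(N^{1/3}\log N)$ cuts.

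A point $v\in Z$ in the half-plane of a chord of level $j$ satisfies $v_1+ab/v_1<a+b$, and therefore $a<v_1<b$. Since $b/a-1\le2^{-j}$, it also satisfies

$$N<v_1v_2\le N\frac{(a+b)^2}{4ab}\le N+4^{-j}N.$$

Different chords of level $j$ require different points $v$. By (4.1), at most $C(4^{-j}N+N^{1/4})\log N$ of them are cut, and none is cut when $4^j>N$. The levels with $2^j>N^{1/3}$ therefore contribute

$$O\big(N^{1/3}\log N+N^{1/4}\log^2N\big)$$

cuts. $\square$

## 6. Discussion

For two integer-valued factors, Corollary 4.1 and Theorem 5.1 show that the worst-case number of subproblems of the algorithm of [13], with the cuts of Section 5, can be improved by at most a constant factor. For every fixed $k$, any exact method based only on (1.1) needs a number of calls exponential in the bit length of $N$. The bound is unconditional, but it does not apply to methods that inspect an explicit description of $G$.

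The parametric approach discussed in [13] uses rectangles $\{v_1\le\xi,\ v_2\le N/\xi\}$ instead of half-planes. For integers $1\le a\le\sqrt N$ we have $(a+1)\lfloor N/a\rfloor>N$, so no rectangle contains two of the points $(a,\lfloor N/a\rfloor)$. Covering $F$ thus takes at least $\lfloor\sqrt N\rfloor$ rectangles, whereas $\Theta(N^{1/3}\log N)$ half-planes suffice.

Our proof does not evaluate $\kappa_k$ or $\gamma_k$, and its use of Ratner's theorem gives no rate of convergence. We also leave open whether outer approximation attains the optimal order for $k\ge3$.
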